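\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\wass}{\mathsf{W}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Sharp Threshold for the Radii in Wasserstein Robust Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large the ambiguity sets must be in data-driven robust quickest change detection. The sets are Wasserstein balls of any order $s\ge1$ around two empirical distributions. The $n$ training samples come, in fixed proportions, from two distinct positive H\"older densities on $[0,1]^d$. For $d\ge3$ and radii $c_1n^{-1/d}$, $c_2n^{-1/d}$, we identify a critical curve in the quadrant $c_1,c_2>0$. Above it, every minimax robust CUSUM test attains, as $n\to\infty$, the first-order delay of the test that knows both densities. Below it, every such test loses a constant factor, and no stopping time can deliver the minimax guarantee under the true distributions. For $s=1$ the curve is the Neyman--Pearson error curve of the two densities, weighted by a random matching constant. For $d\le2$ no constants $c_1,c_2$ suffice, while all vanishing radii of larger order than $n^{-1/d}$ do. One penalized convex program selects an efficient common radius from the training data, and for $d\ge3$ this radius is asymptotically the critical one.
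\end{abstract}

\section{Introduction}\label{sec:intro}

In quickest change detection, one monitors a data stream and tries to raise an alarm soon after its distribution changes, while keeping false alarms rare. When the pre- and post-change distributions are known, the cumulative sum (CUSUM) test \cite{page} is asymptotically optimal \cite{lorden}. When they are only known to lie in two {\it ambiguity sets}, a CUSUM test built from least favorable distributions (LFDs) is minimax, exactly or asymptotically, under stochastic boundedness conditions \cite{uvm,molloy}.

Xie \cite{xie} made this approach non-parametric by taking the sets to be Wasserstein balls around the empirical distributions of two training samples, as in the robust hypothesis test of \cite{gao2018}. The resulting detector is governed by two radii. If they are too small, it fits the individual training points, and if they are too large, it is conservative. The first open question in \cite{xie} asks for a precise and data-driven characterization of these radii.

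Existing answers give sufficient conditions. The usual rule makes each ball cover the true distribution, using concentration bounds such as \cite{fg}. This is done in \cite{xlv} for a known pre-change distribution. Smaller radii suffice for parametric models and for loss classes of controlled complexity \cite{bkm,gao2023}, but here the detector is optimized over all functions. The closest work is \cite{xgx}, on testing from a single observation. Following the profile method of \cite{bkm}, it gives an asymptotic upper bound on the radii at which the balls contain some pair whose optimal test is the oracle test. To our knowledge, no matching necessary and sufficient condition is known for the robust detector to perform well under the true distributions.

Our main contribution is a sharp threshold for this property. We assume positive H\"older densities on $[0,1]^d$ and proportional sample sizes, and we let the average run length tend to infinity before the training size $n$ does. For $d\ge3$ we find the curve, at scale $n^{-1/d}$, across which all minimax robust CUSUM tests pass from inefficient to efficient. Radii exactly on the curve are not treated. The threshold is set by the cost of matching the two samples {\it to each other}, and not by coverage. Indeed, for the order-one distance in high dimension, and densities with fixed bounds, the test can be efficient although neither ball contains the true distribution. For $d\le2$ the critical constant is infinite. We also give a rule that selects an efficient common radius from the data in every dimension, and that recovers the critical constant when $d\ge3$.

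Section \ref{sec:setup} describes the model and the performance criteria. Section \ref{sec:theory} constructs the minimax tests and states the threshold and the selection rule. Section \ref{sec:example} evaluates the threshold for the order-one distance. Section \ref{sec:conclusion} discusses open directions, and the Appendix contains the proofs.

\section{Problem Setup}\label{sec:setup}

Let $\cX=[0,1]^d$, equipped with an arbitrary norm $\|\cdot\|$. We observe independent variables $\xi_1,\xi_2,\ldots$ with
\[
\xi_t\sim\mu\ \text{ for } t<\tau,\qquad \xi_t\sim\nu\ \text{ for } t\ge\tau,
\]
where the change-point $\tau$ is unknown and deterministic. Throughout, $\mu\ne\nu$ have unknown densities $p,q$ that are positive on $\cX$ and H\"older continuous with some exponent $h\in(0,1]$. We write $\mu(g)=\int g\,d\mu$ and
\[
f=q/p,\qquad I=\KL(\nu\|\mu)=\nu(\log f)>0 .
\]
The symbol $|\cdot|$ also denotes the volume of a set and the total mass of a measure.

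\subsection{Performance Criteria}

A stopping time $\cT$ is judged by its average run length (ARL) $\bE_\infty^\mu[\cT]$ when there is no change, and by Lorden's delay
\[
\WADD^{\mu,\nu}(\cT)=\sup_{\tau\ge1}\esssup\bE_\tau^{\mu,\nu}[(\cT-\tau)^+|\,\xi_1^{\tau-1}],
\]
where $\xi_1^{\tau-1}$ is the pre-change history. An ARL of at least $\gamma$ forces a delay of at least $(1-o(1))(\log\gamma)/I$ as $\gamma\to\infty$ \cite{lorden}.

A {\it score} is a bounded Borel function $g$ on $\cX$. Its CUSUM test with threshold $b$ is
\[
S_t=(S_{t-1})^++g(\xi_t),\qquad \cT_g=\inf\{t:S_t\ge b\},
\]
with $S_0=0$. Put $J(g)=0$ if $\nu(g)\le0$, and otherwise
\[
\theta(g)=\max\{\theta\ge0:\mu(e^{\theta g})\le1\},\quad J(g)=\theta(g)\nu(g).
\]
If $J(g)>0$, standard random walk estimates \cite{siegmund} give $\log\bE_\infty^\mu[\cT_g]\sim\theta(g)b$ and $\WADD^{\mu,\nu}(\cT_g)\sim b/\nu(g)$ as $b\to\infty$. So when $b$ is tuned to a true ARL of $\gamma$,
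\[
\WADD^{\mu,\nu}(\cT_g)\sim(\log\gamma)/J(g).
\]
For all scores and all distributions $\mu',\nu'$ we have the variational inequality
\begin{equation}\label{eq:dv}
\Phi_g(\mu',\nu'):=\nu'(g)-\mu'(e^g)+1\le\KL(\nu'\|\mu'),
\end{equation}
and the supremum over continuous $g$ gives equality. If $\nu(g)>0$, then $J(g)=\Phi_{\theta(g)g}(\mu,\nu)\le I$. We call $J(g)/I$ the {\it efficiency} of the test.

\subsection{Uncertainty Model}

Fix $\kappa_1,\kappa_2>0$ with sum one, and let $n_1=\lfloor\kappa_1n\rfloor$ and $n_2=n-n_1$. The training samples $x_1,\ldots,x_{n_1}\sim\mu$ and $y_1,\ldots,y_{n_2}\sim\nu$ are independent of each other and of the stream. Their empirical distributions are $\mu_n$ and $\nu_n$. The ARL and the delay are always conditional on the training data. We put
\[
\rho=n^{-1/d},
\]
and ``w.h.p.'' means on an event whose probability tends to one as $n\to\infty$.

Fix an order $s\ge1$, and let $\wass^s(P,P')$ be the minimum of $\bE\|X-X'\|^s$ over couplings of $P$ and $P'$. For positive radii $r=(r_1,r_2)$, the ambiguity sets consist of distributions on $\cX$:
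\[
\begin{aligned}
\cP_1&=\{\mu':\wass(\mu',\mu_n)\le r_1\},\\
\cP_2&=\{\nu':\wass(\nu',\nu_n)\le r_2\}.
\end{aligned}
\]
The sets in \cite{xie} have $s=1$. We call a pair in $\cP_1\times\cP_2$ {\it feasible}.

\subsection{Minimax Robust Change Detection}

The robust problem is to minimize the largest delay over feasible pairs, subject to an ARL of at least $\gamma$ under every $\mu'\in\cP_1$. The LFDs are the minimizers in
\[
I_n(r)=\min_{\mu'\in\cP_1,\ \nu'\in\cP_2}\KL(\nu'\|\mu').
\]
This value is finite, nonincreasing in $r$, and convex in $(r_1^s,r_2^s)$.

\begin{definition}[Minimax score]\label{def:score}
A score $g$ is minimax at radii $r$ if
\[
\mu'(e^g)\le1\ \ \forall\mu'\in\cP_1,\qquad \nu'(g)\ge I_n(r)\ \ \forall\nu'\in\cP_2 .
\]
We then call $\cT_g$ a minimax robust CUSUM test.
\end{definition}

These are the weak stochastic boundedness inequalities of \cite{molloy}, written for the score. Suppose that $I_n(r)>0$ and $b=\log\gamma$. Then $\cT_g$ has ARL at least $\gamma$ on $\cP_1$, and by Wald's identity its delay on $\cP_2$ is at most $(b+\sup g)/I_n(r)$. Lorden's bound for the LFDs shows that this is first-order minimax. The guarantee concerns distributions in the balls. Our question is what the test does under $\mu$ and $\nu$, which need not lie in them.

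\section{Critical radii and theoretical guarantee}\label{sec:theory}

We first show that minimax scores exist. We then define a matching constant, state the threshold in terms of it, and give the data-driven rule. The proofs are in the Appendix.

\subsection{Minimax Scores}

The LFDs in \cite{xie} are supported on the training data and are extended by smoothing or binning. The dual program instead gives a minimax score on all of $\cX$.

\begin{theorem}[Minimax score]\label{thm:score}
Let $D_{ij}=\|x_i-y_j\|^s$. Then $I_n(r)$ is the value of the convex program
\begin{equation}\label{eq:dual}
\begin{aligned}
\max_{u,\,w,\,\lambda\ge0}\ \ &\frac1{n_2}\sum_jw_j-\lambda_2r_2^s\\
\text{\rm subject to}\ \ &\frac1{n_1}\sum_iu_i+\lambda_1r_1^s\le1,\\
&e^{w_j-\lambda_2(1-t)^sD_{ij}}\le u_i+\lambda_1t^sD_{ij}\\
&\quad\text{for all $i,j$ and $t\in[0,1]$,}
\end{aligned}
\end{equation}
where $u\in\mathbb R^{n_1}$ and $w\in\mathbb R^{n_2}$. A maximizer exists, and for any maximizer
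\begin{equation}\label{eq:g}
g(z)=\max_j\{w_j-\lambda_2\|z-y_j\|^s\}
\end{equation}
is a minimax score. For $s=1$, only $t\in\{0,1\}$ is needed.
\end{theorem}

This preliminary result follows from standard duality. Related extension formulas appear in \cite{xgx,xlv}, and the minimax identity behind it is the one for growth-optimal e-variables \cite{safe}. The results below hold for all minimax scores, not only for \eqref{eq:g}.

\subsection{The Matching Constant}

For finite measures $\alpha,\alpha'$ and $M>0$, consider the partial transport cost (cf.\ \cite{cm})
\[
\sT_M(\alpha,\alpha')=\min_\pi\int\|x-y\|^sd\pi+M^s(|\alpha|+|\alpha'|-2|\pi|).
\]
Here $\pi\ge0$ has marginals at most $\alpha$ and $\alpha'$, and $|\alpha|+|\alpha'|-2|\pi|$ is the {\it unmatched mass}. Let $\Pi,\Pi'$ be independent Poisson processes on $[0,L]^d$ with intensities $a,a'>0$, viewed as counting measures. Define
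\[
\beta_{M,L}(a,a')=L^{-d}\,\bE\,\sT_M(\Pi/a,\Pi'/a'),
\]
\[
\beta_M=\lim_{L\to\infty}\beta_{M,L},\qquad \beta=\lim_{M\to\infty}\beta_M .
\]
Thus $\beta$ is the cost per unit volume of matching almost all the mass of two normalized Poisson clouds. It depends only on $a,a',d,s$ and the norm. Let $R_d$ be the radius of the norm ball of volume one.

\begin{lemma}[Matching constant]\label{lem:beta}
The limits exist, $\beta_M$ is continuous and nondecreasing in $M$, and
\begin{equation}\label{eq:additive}
\beta_M\le\beta_{M,L}\le\beta_M+CM^{s+1}/L,
\end{equation}
where $C$ depends only on $d$ and the norm. If $d\le2$, then $\beta\equiv\infty$. If $d\ge3$, then $\beta$ is positive, finite and continuous. If $d\ge3$ and $s=1$, then for a universal constant $K$,
\begin{equation}\label{eq:betabounds}
\Gamma\Big(1+\frac1d\Big)\le\frac{\beta(a,a')}{R_d\min(a,a')^{-1/d}}\le1+\frac{K\log d}{d}.
\end{equation}
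\end{lemma}

The lemma rests on the matching estimates of \cite{akt,talagrand,gt} and the subadditive method of \cite{bb,gt}. The truncation at $M$ makes the cost almost additive, so we do not need to compare boundary conditions as in \cite{bb,hw}.

\subsection{The Sharp Threshold}

Let $d\ge3$ and write $\beta(x)=\beta(\kappa_1p(x),\kappa_2q(x))$. For a Borel function $\varphi:\cX\to[0,1]$, put
\[
A_1(\varphi)=\int\varphi^s\beta\,d\mu,\qquad A_2(\varphi)=\int(1-\varphi)^s\beta\,d\nu .
\]

\begin{definition}[Critical curve]
For $c\in(0,\infty)^2$, let
\begin{equation}\label{eq:chi}
\chi(c)=\inf_\varphi\max\Big\{\frac{A_1(\varphi)^{1/s}}{c_1},\frac{A_2(\varphi)^{1/s}}{c_2}\Big\}
\end{equation}
if $d\ge3$, and let $\chi(c)=\infty$ if $d\le2$. The critical curve is $\{c:\chi(c)=1\}$. The critical constant for equal radii is $c^*=\chi(1,1)$.
\end{definition}

For $d\ge3$, $\chi$ is positive, finite and homogeneous of degree $-1$. Hence each ray in the open quadrant crosses the curve exactly once.

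\begin{theorem}[Sharp threshold]\label{thm:main}
In the setting of Section \ref{sec:setup}, let the radii $r_1,r_2>0$ be deterministic and tend to zero as $n\to\infty$.

(a) Suppose either that $r_k\ge c_k\rho$ for $k=1,2$ and some $c$ with $\chi(c)<1$, or that $r_k/\rho\to\infty$ for $k=1,2$. Then $I_n(r)\to I$ in probability. Moreover, in probability and uniformly over all minimax scores $g$,
\[
\|g-\log f\|_{L^1(\cX)}\to0,\qquad\theta(g)\to1,\qquad J(g)\to I .
\]

(b) Suppose that $r_k\le c_k\rho$ for $k=1,2$ and some $c$ with $\chi(c)>1$. Then there is $\delta>0$ such that w.h.p.
\[
I_n(r)\ge I+\delta .
\]
If also $\liminf r_k/\rho>0$ for $k=1,2$, then there is $\delta'>0$ such that w.h.p.\ every minimax score satisfies
\[
J(g)\le I-\delta'.
\]
\end{theorem}

In case (a), the nominal threshold $b=\log\gamma$ is correctly calibrated to first order, and robustness costs nothing to first order. In case (b), the promised delay $(\log\gamma)/I_n(r)$ is below Lorden's bound, so no stopping time with true ARL $\gamma$ can attain it. The loss in $J$ cannot be repaired by changing $b$, because $J$ already assumes exact calibration.

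The curve has a simple meaning. The distributions $\mu_n$ and $\nu_n$ are mutually singular. To bring their divergence down to $I$, almost all of their mass must meet, in the local proportion $p:q$. Suppose that matched mass near $x$ meets at a fraction $\varphi(x)$ of the way from the pre-change point to the post-change point. Then the two balls pay $A_1(\varphi)\rho^s$ and $A_2(\varphi)\rho^s$. Below the curve they cannot pay for this. Above it, the spare budget lets a fixed fraction of the true distributions be mixed in, and this forces the score towards $\log f$.

\subsection{A Data-Driven Radius}

The constant $c^*$ depends on the unknown densities, but it can be found without estimating them or $\beta$. Let $\hat r$ be the smallest minimizer over $r>0$ of
\begin{equation}\label{eq:rule}
I_n(r,r)+\frac{(r/\rho)^s}{\log n}.
\end{equation}
This is a single convex program, namely the LFD problem with $r^s$ as one more variable. It is related to the transport-regularized divergence of \cite{dm}.

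\begin{theorem}[Data-driven radius]\label{thm:data}
In the setting of Section \ref{sec:setup}, $\hat r$ exists almost surely, and $n^{1/d}\hat r\to c^*$ in probability, where $c^*=\infty$ for $d\le2$. In every dimension, all conclusions of Theorem \ref{thm:main}(a) hold for $r_1=r_2=(1+1/n)\hat r$.
\end{theorem}

For $d\ge3$, the rule therefore finds the smallest constant at scale $n^{-1/d}$ that is compatible with full efficiency.

\begin{remark}
Kernel smoothing or binning of the LFDs, as in \cite{xie}, adds a second regularization. The resulting scores need not satisfy Definition \ref{def:score}, and in that case our theorems do not apply to them.
\end{remark}

\section{The order-one case and an example}\label{sec:example}

Let $s=1$ and $d\ge3$. Then $A_1(\varphi)$ and $A_2(\varphi)$ are the two errors of the randomized test $\varphi$ between the measures $\beta\mu$ and $\beta\nu$, whose likelihood ratio is $f$. By the Neyman--Pearson lemma, the infimum in \eqref{eq:chi} can be restricted to randomized threshold tests of $f$. So the critical curve is a weighted Neyman--Pearson error curve.

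In high dimension the weight is almost constant. Let
\[
e^*=\min_\varphi\max\{\mu(\varphi),\nu(1-\varphi)\}<1/2
\]
be the minimax error of testing $\mu$ against $\nu$ from one observation.

\begin{corollary}[Comparison with coverage]\label{cor:cover}
Let $s=1$ and $d\ge3$, and suppose that $\kappa_1p$ and $\kappa_2q$ take values in $[1/\Lambda,\Lambda]$. Then
\[
\Gamma\Big(1+\frac1d\Big)\Lambda^{-1/d}\le\frac{c^*}{e^*R_d}\le\Big(1+\frac{K\log d}{d}\Big)\Lambda^{1/d}.
\]
On the other hand, for all training samples, both $\wass(\mu,\mu_n)$ and $\wass(\nu,\nu_n)$ are at least $(1-o(1))\frac{d}{d+1}\Lambda^{-1/d}R_d\,\rho$.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:betabounds} and \eqref{eq:chi}. Let $u_0=\Lambda^{-1/d}R_d\rho$. The points within distance $u$ of $\{x_i\}$ have $\mu$-measure at most $(u/u_0)^d$. Hence
\[
\wass(\mu,\mu_n)\ge\int_0^{u_0}\big(1-(u/u_0)^d\big)du=\frac{d}{d+1}u_0 .
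\]
The same argument applies to $\nu$, since $n_2\le\kappa_2n+1$.
\end{proof}

For fixed $\Lambda$ and large $d$, the critical radius is thus at most about $e^*$ times the radius needed for coverage. For example, take $\kappa_1=\kappa_2$, $p=1$ and $q(x)=\frac12+x^{(1)}$, where $x^{(1)}$ is the first coordinate. Equating the two errors of a threshold test gives $e^*=(5-\sqrt{17})/4\approx0.438$. For every sufficiently large $d$, the common radius $0.43R_dn^{-1/d}$ is asymptotically inefficient and $0.45R_dn^{-1/d}$ is asymptotically efficient. Coverage requires more than $0.99R_dn^{-1/d}$.

\section{Conclusions and Discussions}\label{sec:conclusion}

For positive H\"older densities on a cube, we located the radii at which the Wasserstein robust CUSUM test stops overfitting, and we gave a rule that selects an efficient common radius from the data. Several questions remain. First, we have not treated deterministic radii on the critical curve, nor found the limiting efficiency below it. Second, the proofs use a compact sample space and a bounded likelihood ratio, so Gaussian models need additional tail estimates. Third, it would be useful to let $\gamma$ and $n$ grow together.

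\section{Appendix}

Below, $C$ is a constant that may change from line to line. It may depend on the model and on the fixed constants in a statement, but not on $n$. A subscript shows additional dependence. Terms $o(1)$ tend to zero in probability. We often use that $\wass^s(\cdot,P)$ is convex under mixtures.

\subsection{Minimax Scores and the Matching Constant}

\begin{proof}[Proof of Theorem \ref{thm:score}]
Take a feasible point of \eqref{eq:dual} and define $g$ by \eqref{eq:g}. For any $z,i,j$, the triangle inequality gives $t\in[0,1]$ with $t^sD_{ij}\le\|z-x_i\|^s$ and $(1-t)^sD_{ij}\le\|z-y_j\|^s$. Hence, for all $z,i,j$,
\begin{equation}\label{eq:sandwich}
e^{w_j-\lambda_2\|z-y_j\|^s}\le e^{g(z)}\le u_i+\lambda_1\|z-x_i\|^s .
\end{equation}
Integrating against optimal couplings shows that $\mu'(e^g)\le1$ on $\cP_1$, and that $\nu'(g)$ is at least the objective on $\cP_2$. By \eqref{eq:dv}, the objective is at most $I_n(r)$.

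Conversely, the set of feasible pairs is convex and weakly compact. Sion's minimax theorem gives
\[
I_n(r)=\sup_{g\in C(\cX)}\Big\{\min_{\cP_2}\nu'(g)-\max_{\cP_1}\mu'(e^g)+1\Big\}.
\]
By optimizing an additive constant in $g$, we may assume that $\max_{\cP_1}\mu'(e^g)=1$. Strong duality \cite{gk} states that, for continuous $\psi$, $\max_{\cP_1}\mu'(\psi)$ equals
\[
\min_{\lambda\ge0}\Big\{\lambda r_1^s+\frac1{n_1}\sum_i\max_z\big[\psi(z)-\lambda\|z-x_i\|^s\big]\Big\}.
\]
Apply this to $e^g$, and its analogue on $\cP_2$ to $-g$. We obtain $(u,w,\lambda)$ that satisfies \eqref{eq:sandwich} and the first constraint, with objective $\min_{\cP_2}\nu'(g)$. Taking $z=x_i+t(y_j-x_i)$ gives the other constraints. So the value of \eqref{eq:dual} is $I_n(r)$.

The constraints with $t=0$ give $u_i>0$, so $u$ and $\lambda_1$ are bounded. Those with $t=1$ then bound $w$ from above. Hence the superlevel sets of the objective are compact, and a maximizer exists. For $s=1$, the left side of each constraint is convex in $t$ and the right side is affine, so the endpoints suffice.
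\end{proof}

We use three elementary properties of $\sT_M$.
\begin{itemize}
\item[(P1)] It is subadditive and convex in $(\alpha,\alpha')$, since plans can be added and scaled.
\item[(P2)] It is $M^s$-Lipschitz in each argument for the total variation norm. Indeed, added mass can be left unmatched, and so can the partners of deleted mass.
\item[(P3)] An optimal plan moves no mass farther than $2M$, since it would be cheaper to leave both ends unmatched.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:beta}]
Tile a large cube by cubes of side $L$, and leave the remainder unmatched. By (P1), $\limsup_{L'\to\infty}\beta_{M,L'}\le\beta_{M,L}$. So $\beta_M$ exists and equals $\inf_L\beta_{M,L}$. It is nondecreasing in $M$ because $\sT_M$ is.

Next take an optimal plan on a cube of side $kL$, and delete the pairs that join different tiles. By (P3), the expected deleted mass is at most $CM/L$ per unit volume. Thus $\beta_{M,L}\le\beta_{M,kL}+CM^{s+1}/L$. Letting $k\to\infty$ proves \eqref{eq:additive}.

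For $a<\bar a$, realize $\Pi$ as a thinning of a process $\bar\Pi$ of intensity $\bar a$. By (P2),
\[
|\beta_M(a,a')-\beta_M(\bar a,a')|\le2M^s(1-a/\bar a),
\]
so the symmetric function $\beta_M$ is continuous. Since $\bE[\Pi/a\,|\,\bar\Pi]=\bar\Pi/\bar a$, (P1) and Jensen's inequality show that $\beta$ is nonincreasing in each argument. Dilation gives $\beta(ua,ua')=u^{-s/d}\beta(a,a')$. These two facts show that $\beta$ is finite and continuous if $\beta(1,1)<\infty$, and is identically infinite otherwise. They also give
\[
\beta(a,a')\le\min(a,a')^{-s/d}\beta(1,1).
\]

Each unit of mass of either process pays at least the $s$-th power of the smaller of $M$ and its distance to the other process. Computing this nearest-neighbor moment gives
\[
\beta(a,a')\ge\Gamma(1+s/d)R_d^s\min(a,a')^{-s/d}>0.
\]

Let $Y_m$ be $m^{s/d}$ times the cost $\wass^s$ between two independent uniform empirical distributions of size $m$ on $\cX$. For $d\ge3$, $\bE Y_m$ is bounded, by \cite[Theorem 1.1]{gt} and the equivalence of norms. For $d\ge3$ and $s=1$, $\limsup Y_m\le R_d(1+K(\log d)/d)$ almost surely \cite{talagrand}. Take $a=a'=1$ and match $m=\min(|\Pi|,|\Pi'|)$ randomly chosen points of each process. Both counts are $(1+o(1))L^d$, so
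\[
L^{-d}\sT_M(\Pi,\Pi')\le(1+o(1))Y_m+o(1).
\]
The left side is at most $M^sL^{-d}(|\Pi|+|\Pi'|)$, which is uniformly integrable. This proves $\beta(1,1)<\infty$ and \eqref{eq:betabounds}.

Finally let $d\le2$ and $a=a'=1$. The mean order-one distance from a uniform empirical distribution of size $m$ to the uniform law has order $m^{-1/2}$ for $d=1$, and $\sqrt{(\log m)/m}$ for $d=2$ \cite{akt}. Both are of larger order than $m^{-1/d}$. By Kantorovich duality, on a cube $Q$ of side $H$ there is a $1$-Lipschitz function $\psi$, determined by $\Pi'|_Q$, such that $\int_Q\psi\,dx=0$ and
\[
v(H):=H^{-d}\,\bE\int_Q\psi\,d\Pi'\to\infty\quad\text{as }H\to\infty .
\]
Extend $\psi$ to a $C$-Lipschitz function, bounded by $CH$, that vanishes outside the concentric cube of side $3H$. It is independent of $\Pi$ and of $\Pi'$ outside $Q$, so $\bE\int\psi\,d(\Pi'-\Pi)=H^dv(H)$.

Tile $[0,L]^d$ by cubes of side $3H$, and let $\Psi$ be the sum of the corresponding functions. If $M^s\ge H$, then $\|x-y\|\le1+\|x-y\|^s$ gives
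\[
\int\Psi\,d(\Pi'-\Pi)\le C\big(|\Pi|+\sT_M(\Pi,\Pi')\big).
\]
Hence $v(H)\le C(1+\beta(1,1))$ for all $H$, so $\beta(1,1)=\infty$.
\end{proof}

\subsection{Estimates for the Training Samples}

For a fixed $h$-H\"older function $\psi$, every feasible pair satisfies
\begin{multline}\label{eq:weak}
|\mu'(\psi)-\mu(\psi)|+|\nu'(\psi)-\nu(\psi)|\\
\le C_\psi\max_kr_k^h+O_P(n^{-1/2}),
\end{multline}
where the last term depends neither on $r$ nor on the pair. This follows by comparing with $\mu_n$ and $\nu_n$. Taking $g=\log f$ in \eqref{eq:dv} gives, uniformly in $r$,
\begin{equation}\label{eq:lsc}
I_n(r)\ge I-C\max_kr_k^h-O_P(n^{-1/2}).
\end{equation}

Partition $\cX$ into equal cubic {\it cells} $Q$ of side $\ell=L\rho$, where $1/\ell$ is an integer and $L\sim(\log n)^{2s+3}$. Let $p_Q,q_Q$ be the densities at the center of $Q$. Define
\[
\alpha=\mu_n/p,\quad\alpha'=\nu_n/q,\quad T_Q=\sT_{M\rho}(\alpha|_Q,\alpha'|_Q).
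\]
The means of $\alpha$ and $\alpha'$ both equal Lebesgue measure on $\cX$.

\begin{lemma}[Local costs]\label{lem:cells}
For deterministic $M=M_n\in[1,(\log n)^2]$ and uniformly bounded deterministic weights $\omega_Q$,
\[
\sum_Q\omega_Q\big\{\rho^{-s}T_Q-|Q|\beta_M(\kappa_1p_Q,\kappa_2q_Q)\big\}=o(1).
\]
\end{lemma}
\begin{proof}
We modify the first sample in three steps. First give it a Poisson size with mean $\kappa_1n$, which changes $O(\sqrt n)$ points on average. Then change the intensity on each $Q$ from $\kappa_1np$ to $\kappa_1np_Q$ by thinning and adding points, which changes $O(n\ell^h)$ points on average. Finally give each point in $Q$ the weight $1/(\kappa_1np_Q)$. Treat the second sample in the same way. By (P2), the mean absolute change in the sum is at most $CM^s(n^{-1/2}+\ell^h)$, which tends to zero.

The modified costs are independent across cells. Rescaling space by $1/\rho$ shows that the modified $\rho^{-s}T_Q$ has mean $|Q|\beta_{M,L}(\kappa_1p_Q,\kappa_2q_Q)$. It is at most $M^s$ times the total mass in $Q$, so its second moment is at most $CM^{2s}|Q|^2$. The variance of the sum is therefore at most $CM^{2s}\ell^d\to0$. We conclude by \eqref{eq:additive}, since $M^{s+1}/L\to0$.
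\end{proof}

The next lemma says that radii of order $\rho$ suffice to cover a fraction $1-\eta$ of the true distributions, in every dimension. Its proof uses the familiar dyadic transport construction; see, e.g., \cite{fg,wb}.

\begin{lemma}[Domination]\label{lem:dom}
Let $\eta\in(0,1/2]$ and $a_0=\frac12\min(p/q)$. W.h.p.\ there are distributions $\mu^\eta,\nu^\eta,\mu^\flat$ with
\[
\mu^\eta\ge(1-\eta)\mu,\quad\nu^\eta=(1-\eta)\nu+\zeta,\quad\mu^\flat\ge a_0\nu_n,
\]
where $0\le\zeta\le\nu_n$, such that
\[
\wass^s(\mu^\eta,\mu_n),\ \wass^s(\nu^\eta,\nu_n)\le C_\eta\rho^s,\quad \wass^s(\mu^\flat,\mu_n)\le C\rho^s .
\]
\end{lemma}
\begin{proof}
Let the demand and supply $(\mathsf D,\mathsf S)$ be one of $((1-\eta)\mu,\mu_n)$, $((1-\eta)\nu,\nu_n)$ and $(a_0\nu_n,\mu_n)$. In the last case put $\eta=1/2$. In each case $\mathsf D$ and $\mathsf S$ are independent, $|\mathsf D|<|\mathsf S|=1$, and $\bE\mathsf D\le(1-\eta)\bE\mathsf S$.

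Choose $k_0$ with $2^{-k_0}\le\rho<2^{1-k_0}$. Go through the dyadic cubes from level $k_0$ up to the root. In each cube $V$, serve as much of the remaining demand as possible from the remaining supply in $V$. The demand left in $V$ is then $(\mathsf D(V)-\mathsf S(V))^+$, and none is left at the root. This transports $\mathsf S$ to $\mathsf D$ plus the unused supply, which is a distribution of the required form. The cost is at most
\[
C\rho^s\Big(1+\sum_{j=0}^{k_0}2^{js}Z_j\Big),\quad Z_j=\sum_V(\mathsf D(V)-\mathsf S(V))^+,
\]
where the sum defining $Z_j$ is over the cubes of level $k_0-j$.

Let $v$ be a sufficiently small multiple of $n$, depending on $\eta$. The binomial moment generating function gives
\[
\begin{aligned}
\bE e^{v(\mathsf D(V)-\mathsf S(V))}&\le e^{v(1+\eta/4)\bE\mathsf D(V)-v(1-\eta/4)\bE\mathsf S(V)}\\
&\le e^{-v\eta\bE\mathsf S(V)/2}.
\end{aligned}
\]
Since $u^+\le e^{vu}/v$ and each level has at most $Cn$ cubes, we get $\bE Z_j\le C_\eta\exp(-2^{jd}/C_\eta)$. Changing one training point changes $Z_j$ by at most $C/n$, so $\operatorname{Var}Z_j\le C/n$ by the Efron--Stein inequality. Dominated convergence now gives $\sum_j2^{js}\bE|Z_j-\bE Z_j|\to0$. Hence the cost is at most $C_\eta\rho^s$ w.h.p.
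\end{proof}

Fix $c_0>0$. If $r_1\ge c_0\rho$, then mixing $\mu_n$ with a small fixed proportion of $\mu^{1/2}$ or of $\mu^\flat$ gives elements of $\cP_1$. These dominate $\mu/C$ and $\nu_n/C$, respectively. So w.h.p., simultaneously for all radii with $r_1\ge c_0\rho$ and all their minimax scores,
\begin{equation}\label{eq:apriori}
\mu(e^g)\le C,\qquad\nu_n(e^g)\le C,\qquad I_n(r)\le C .
\end{equation}

\subsection{The Minimax Value on Both Sides of the Curve}

\begin{lemma}[Above the curve]\label{lem:upper}
If $\chi(c)<1$, then w.h.p.\ $I_n(c\rho)\le I+(\log n)^{-3/2}$.
\end{lemma}
\begin{proof}
Here $d\ge3$, so $\beta(x)$ is continuous and bounded. By approximation in $L^1$, there is a continuous $\varphi$ with $A_k(\varphi)<c_k^s$ for $k=1,2$. Let $\varphi_Q$ be its value at the center of $Q$. Take $M=(\log n)^2$, and let $\pi$ be the sum of optimal plans for the costs $T_Q$. By Lemma \ref{lem:cells} and $\beta_M\le\beta$, w.h.p.\ $\sum_QT_Q\le C\rho^s$. So the unmatched mass is at most $C/M$.

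For $x,y\in Q$, let $z(x,y)=x+\varphi_Q(y-x)$. Move the part $p(x)\pi(dx,dy)$ of $\mu_n$ from $x$ to $z(x,y)$, and the part $q(y)\pi(dx,dy)$ of $\nu_n$ from $y$ to $z(x,y)$. This gives distributions
\[
\mu'=z_\#(p(x)\pi)+\mu^u,\qquad\nu'=z_\#(q(y)\pi)+\nu^u,
\]
where $z_\#$ denotes the image measure. The unmoved parts satisfy $\mu^u\ge0$, $0\le\nu^u\le\nu_n$ and $|\nu^u|\le C/M$. By Lemma \ref{lem:cells},
\[
\wass^s(\mu',\mu_n)\le\sum_Q\varphi_Q^s\big(\sup_Qp\big)T_Q\le(A_1(\varphi)+o(1))\rho^s,
\]
and likewise $\wass^s(\nu',\nu_n)\le(A_2(\varphi)+o(1))\rho^s$.

To put pre-change mass under $\nu^u$, let $\mu''=(1-1/M)\mu'+\mu^\flat/M$. W.h.p.\ the pair $(\mu'',\nu')$ is feasible at $c\rho$, and
\[
\mu''\ge(1-1/M)\,z_\#(p(x)\pi)+(a_0/M)\nu^u .
\]
By the log-sum inequality,
\[
\begin{aligned}
\KL(\nu'\|\mu'')\le{}&\int q(y)\log\frac{q(y)}{(1-1/M)p(x)}\,d\pi\\
&+|\nu^u|\log(M/a_0).
\end{aligned}
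\]
Since $x$ and $y$ lie in one cell, the integral is $(\nu_n-\nu^u)(\log f)+O(\ell^h+1/M)$. Also $\nu_n(\log f)=I+O_P(n^{-1/2})$. Hence w.h.p.\ $I_n(c\rho)\le I+C(\log M)/M$, which proves the claim.
\end{proof}

\begin{lemma}[Below the curve]\label{lem:lower}
If $\chi(c)>1$, then there is $\delta>0$ such that w.h.p.\ $I_n(c\rho)\ge I+\delta$.
\end{lemma}
\begin{proof}
{\it Step 1: choice of weights.} For $\lambda_1,\lambda_2\ge0$, define $B=\lambda_1c_1^s+\lambda_2c_2^s$ and the continuous function
\[
\omega(z)=\min_{t\in[0,1]}\{\lambda_1p(z)t^s+\lambda_2q(z)(1-t)^s\}.
\]
By the triangle inequality,
\begin{multline}\label{eq:omega}
\omega(z)\|x-y\|^s\\
\le\lambda_1p(z)\|x-z\|^s+\lambda_2q(z)\|y-z\|^s .
\end{multline}
We can choose $\lambda$ with $\int\omega\beta\,dx>B$. For $d\le2$, take $\lambda=(1,1)$. For $d\ge3$, the vectors that dominate $(A_1(\varphi),A_2(\varphi))$ for some $\varphi$ form a convex set. It is disjoint from the open quadrant $\{v:v_k<\chi(c)^sc_k^s,\ k=1,2\}$. Separation gives a nonzero $\lambda\ge0$ such that
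\[
\lambda_1A_1(\varphi)+\lambda_2A_2(\varphi)\ge\chi(c)^sB>B\quad\text{for all }\varphi.
\]
Now take $\varphi(z)$ to be the smallest minimizer in the definition of $\omega(z)$.

By monotone convergence, we may fix $M\ge1$ such that
\[
B':=\int\omega\,\beta_M(\kappa_1p,\kappa_2q)\,dx>B .
\]
With $\omega_Q=\inf_Q\omega$, Lemma \ref{lem:cells} and the continuity of $\beta_M$ give
\begin{equation}\label{eq:Bprime}
\rho^{-s}\sum_Q\omega_QT_Q=B'+o(1).
\end{equation}

{\it Step 2: a divergence close to $I$ forces the ratio $f$.} Suppose that a feasible pair has $\KL(\nu'\|\mu')\le I+\delta$. The terms $o(1)$ below are uniform over such pairs, and $C$ does not depend on $\delta$. By \eqref{eq:weak},
\[
\begin{aligned}
\KL\Big(\nu'\Big\|\frac{f\mu'}{\mu'(f)}\Big)&=\KL(\nu'\|\mu')-\nu'(\log f)+\log\mu'(f)\\
&\le\delta+o(1).
\end{aligned}
\]
By Pinsker's inequality, $\nu'/q-\mu'/p=(\nu'-f\mu')/q$ has total variation norm at most $C\sqrt\delta+o(1)$. Moreover, $|\mu'/p|$, $|\alpha|$ and $|\alpha'|$ are all $1+o(1)$. So the measure $\sigma=\min(\mu'/p,\nu'/q)$ has mass at least $1-C\sqrt\delta-o(1)$.

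{\it Step 3: extraction of a matching.} Let $K_1(z,dx)$ and $K_2(z,dy)$ be the kernels of optimal couplings from $\mu'$ to $\mu_n$ and from $\nu'$ to $\nu_n$. Put
\[
\Xi(dx,dz,dy)=\sigma(dz)K_1(z,dx)K_2(z,dy).
\]
Since $p\sigma\le\mu'$, the $x$-marginal of $p(z)\Xi$ is at most $\mu_n$, and
\begin{equation}\label{eq:budget}
\int p(z)\|x-z\|^sd\Xi\le(c_1\rho)^s .
\end{equation}
The analogous statements hold for $q$, $y$, $\nu_n$ and $c_2$.

By Markov's inequality, the triples with $\|x-z\|$ or $\|y-z\|$ larger than $\sqrt L\rho$ have mass $O(L^{-s/2})$. If any other triple is not contained in one cell, then $x$ is within $2\sqrt L\rho$ of a cell boundary. That region has volume $O(L^{-1/2})$, so its $\mu_n$-measure is $o(1)$. Hence restricting $\Xi$ to triples in one cell loses mass $o(1)$.

On these triples, $p(x)/p(z)$ and $q(y)/q(z)$ are $1+O(\ell^h)$. Multiply the restricted measure by $1-C\ell^h$ and take its $(x,y)$-marginal. The result is a sum of admissible plans for the costs $T_Q$, with total unmatched mass at most $C\sqrt\delta+o(1)$. By \eqref{eq:omega} and \eqref{eq:budget},
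\[
\rho^{-s}\sum_Q\omega_QT_Q\le B+CM^s\sqrt\delta+o(1).
\]
Choose $\delta$ with $CM^s\sqrt\delta<B'-B$. By \eqref{eq:Bprime}, w.h.p.\ no such pair exists.
\end{proof}

\subsection{From the Value to the Tests}

\begin{lemma}[A flat value implies efficiency]\label{lem:flat}
Fix $c_0>0$. Let $r',r$ be radii, possibly depending on the training data, such that w.h.p.\ $c_0\rho\le r_k'<r_k$ for $k=1,2$. Suppose that $\max_kr_k=o(1)$ and
\[
G:=\frac{\rho^s\,(I_n(r')-I_n(r))}{\min_k\{r_k^s-(r_k')^s\}}=o(1).
\]
Then all conclusions of Theorem \ref{thm:main}(a) hold at $r$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1/2]$, and work on the event where Lemma \ref{lem:dom} and \eqref{eq:apriori} hold. Let $g$ be any minimax score at $r$, and let $(\mu',\nu')$ be LFDs at $r'$. Put
\[
\varepsilon=\min\Big\{1,\ \frac{\min_k\{r_k^s-(r_k')^s\}}{C_\eta\rho^s}\Big\}.
\]
The pair $(1-\varepsilon)(\mu',\nu')+\varepsilon(\mu^\eta,\nu^\eta)$ is feasible at $r$. The functional $\Phi_g$ is affine, and it is at least $I_n(r)$ on feasible pairs. So by \eqref{eq:dv},
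\[
I_n(r)\le(1-\varepsilon)I_n(r')+\varepsilon\,\Phi_g(\mu^\eta,\nu^\eta).
\]
Whether $\varepsilon=1$ or $\varepsilon<1$, this gives $\Phi_g(\mu^\eta,\nu^\eta)\ge I_n(r)-C_\eta G$. On the other hand,
\[
\Phi_g(\mu^\eta,\nu^\eta)\le(1-\eta)\Phi_g(\mu,\nu)+\eta+\zeta(g).
\]
We have $|\zeta|=\eta$ and $\zeta(e^g)\le\nu_n(e^g)\le C$, so Jensen's inequality gives $\zeta(g)\le\eta\log(C/\eta)$. Therefore
\[
I_n(r)\le(1-\eta)\Phi_g(\mu,\nu)+\eta\log(C/\eta)+C_\eta G .
\]
Recall that $\Phi_g(\mu,\nu)\le I$, and that $I_n(r)\ge I-o(1)$ by \eqref{eq:lsc}. Let $n\to\infty$ and then $\eta\to0$. It follows that $I_n(r)\to I$, and that $\Phi_g(\mu,\nu)\to I$ uniformly in $g$.

For any score $g$, let $\Delta=g-\log f$. Then
\[
E(g):=I-\Phi_g(\mu,\nu)=\nu(e^\Delta-1-\Delta).
\]
We have $e^u-1-u\ge\min(u^2,|u|)/3$ and $|e^u-1|\le(e^u-1-u)+|u|$. So whenever $E(g)\le1$,
\begin{equation}\label{eq:stable}
\|g-\log f\|_{L^1}+\|e^g-f\|_{L^1}\le C\sqrt{E(g)} .
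\end{equation}
Thus both norms tend to zero and $\nu(g)\to I$, uniformly over minimax scores. For fixed $\theta_0\in(0,1)$,
\[
|\mu(e^{\theta_0g})-\mu(f^{\theta_0})|\le\mu(|e^g-f|)^{\theta_0}=o(1),
\]
and $\mu(f^{\theta_0})<1$ because $\mu\ne\nu$. So w.h.p.\ every minimax score has $\theta(g)\ge\theta_0$. Together with $\theta(g)\nu(g)\le I$, this gives $\theta(g)\to1$ and $J(g)\to I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) In the first case, choose $u\in(\chi(c),1)$ and put $r'=uc\rho$, so that $\chi(uc)<1$. By Lemma \ref{lem:upper} and \eqref{eq:lsc}, $I_n(r')-I_n(r)=o(1)$. The denominator of $G$ is at least $\rho^s/C$, so $G=o(1)$. In the second case, put $r'=r/2$. By \eqref{eq:apriori}, w.h.p.\ $G\le C\rho^s/\min_kr_k^s$, which tends to zero. In both cases Lemma \ref{lem:flat} applies.

(b) The first claim follows from Lemma \ref{lem:lower} and monotonicity. For the second, assume that $r_k\ge c_0\rho$ for $k=1,2$. Let $\bar\mu,\bar\nu$ be the histograms of the two samples on a regular grid whose bins have diameter between $c_0\rho/2$ and $c_0\rho$. They form a feasible pair. In each sample, the number of pairs of points that share a bin has mean $O(n)$ and, by the variance formula for U-statistics, variance $O(n)$. Since the bins have volume of order $1/n$, w.h.p.\ both histogram densities have $L^2$ norm at most $C$.

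Let $0<\varepsilon\le\min(1,I/2)$, and suppose that a minimax score has $J(g)\ge I-\varepsilon$. Write $\theta=\theta(g)$. The constants below do not depend on $\varepsilon$ or $g$. Since $\Phi_{\theta g}(\mu,\nu)=J(g)$, \eqref{eq:stable} gives $\|\theta g-\log f\|_{L^1}\le C\sqrt\varepsilon$. By \eqref{eq:apriori}, $\|g^+\|_{L^3}\le C$ and $\nu(g)\le C$, so $\theta=J(g)/\nu(g)\ge1/C$. Thus $g_0=\theta^{-1}\log f$ lies in a fixed compact set of continuous functions, and $\|g-g_0\|_{L^1}\le C\sqrt\varepsilon$.

We use the interpolation inequality $\|u\|_{L^2}\le\|u\|_{L^1}^{1/4}\|u\|_{L^3}^{3/4}$ and the bound $(e^{g_0}-e^g)^+\le C\min(1,|g-g_0|)$. They give
\[
\|(g-g_0)^+\|_{L^2}+\|(e^{g_0}-e^g)^+\|_{L^2}\le C\varepsilon^{1/8}.
\]
By the Cauchy--Schwarz inequality,
\[
I_n(r)\le\Phi_g(\bar\mu,\bar\nu)\le\Phi_{g_0}(\bar\mu,\bar\nu)+C\varepsilon^{1/8}.
\]
By \eqref{eq:weak} and compactness, $\Phi_{g_0}(\bar\mu,\bar\nu)=\Phi_{g_0}(\mu,\nu)+o(1)$ uniformly in $g_0$. Hence $I_n(r)\le I+C\varepsilon^{1/8}+o(1)$. For a small fixed $\varepsilon$, this contradicts the first claim w.h.p. We take $\delta'=\varepsilon$.
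\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:data}]
Write $V_n(r)=I_n(r,r)$. It is finite and convex in $r^s$, hence continuous on $(0,\infty)$. Almost surely $\mu_n$ and $\nu_n$ are mutually singular, so $V_n(r)\to\infty$ as $r\downarrow0$ by lower semicontinuity of the KL divergence. The penalty in \eqref{eq:rule} diverges as $r\to\infty$. So $\hat r$ exists.

At $r=\rho(\log n)^{1/(2s)}$, the objective \eqref{eq:rule} tends to $I$ by Theorem \ref{thm:main}(a). Its minimum is therefore at most $I+o(1)$. This has two consequences. First, for any scalar $c\in(0,c^*)$, Lemma \ref{lem:lower} gives $V_n\ge I+\delta$ on $(0,c\rho]$ w.h.p., and so $\hat r>c\rho$ w.h.p. Second, $\hat r\le C\rho\log n$ w.h.p. By \eqref{eq:lsc}, the latter implies that w.h.p.\ $V_n(\hat r)\ge I-(\log n)^{-3/2}$.

Now let $d\ge3$ and $c>c^*$. By the minimality of $\hat r$ and Lemma \ref{lem:upper}, w.h.p.
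\[
\frac{(\hat r/\rho)^s-c^s}{\log n}\le V_n(c\rho)-V_n(\hat r)\le\frac{2}{(\log n)^{3/2}} .
\]
So $\hat r/\rho\le c+o(1)$. Together with the lower bound, this proves $\hat r/\rho\to c^*$ in every dimension.

Finally, take $r_k'=\hat r$ and $r_k=(1+1/n)\hat r$ for $k=1,2$. The minimality of $\hat r$ gives $G\le1/\log n$, so Lemma \ref{lem:flat} applies.
\end{proof}

\end{document}
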